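# Pure but Reversed: Sharp Dependence Thresholds for the Sign of an Interaction

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A pure interaction can be summarized by cutting each feature in two and averaging over the resulting blocks. We ask whether this heatmap has the right sign: if the features reinforce one another everywhere, must the block where all of them are large be nonnegative? It need not be, and we determine exactly how much dependence a reversal requires. For a pair of features the sign is always right if all odds ratios are at most 2, and 2 cannot be increased. For an interaction of order $k$ it is always right if the feature density, relative to a product measure, varies by a factor of at most $\coth t_k$, where $t_k$ is the largest zero of the $k$-th derivative of $\operatorname{sech}$. This threshold is sharp for every $k\ge2$, and below it we give optimal two-sided bounds on the heatmap. For standard normal features with any positive correlation, the heatmap of $2^{x+y}$ changes sign infinitely often as the cut moves. The same thresholds govern when raising the local odds ratios of a contingency table must raise its concordance.

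**KEYWORDS:** Generalized Additive Model; Pureness; Functional ANOVA; Supermodularity; Odds Ratio

**Table 1: The largest dependence that excludes a reversal. Every threshold is sharp.**

| Order | Measure of dependence | Threshold |
|---|---|---|
| 2 | largest odds ratio | $2$ |
| 2 | density ratio | $\sqrt2$ |
| 3 | density ratio | $\sqrt{6/5}$ |
| $k$ | density ratio | $\coth t_k=1+(2+o(1))3^{-k}$ |
| 2 | absolute Gaussian correlation | $0$ |

## 1 INTRODUCTION

The pureGAM model of Sun et al. [14] requires every interaction to be orthogonal, under the feature distribution, to all functions of fewer of its variables. The purpose is to let analysts read each component by itself. In the case study of [14], a pure interaction between two question counts is reduced to a $2\times2$ heatmap. The block where both counts are large is negative, and this is taken as evidence that respondents lose patience with long surveys.

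Such a reading raises a question of *sign*. Call a model *synergistic* in two features if increasing one never weakens the effect of increasing the other. This property does not involve the feature distribution, whereas the pure interaction does. Can a synergistic model produce a negative high-high block, and how dependent must the features be for this to happen?

We answer this question at every order (Table 1). Specifically:

**Rigidity.** A binarized pure interaction is always a checkerboard. Given the block frequencies, it carries a single number.

**Reversal.** That number can have the wrong sign, even for the model $x_1x_2\cdots x_k$.

**Thresholds.** Weak dependence cannot cause a reversal. The worst distribution can be identified, which makes the safe range exactly computable.

Our contributions are the following.

1. We find the sharp density-ratio threshold at every order, with optimal bounds on the heatmap below it (Theorems 3.1 and 3.2).
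2. For pairs, we find the sharp threshold for odds ratios, which does not depend on a reference measure (Theorem 3.3).
3. We show that every correlated Gaussian pair admits a reversal (Theorem 3.4).
4. We deduce a sharp comparison theorem for contingency tables (Corollary 3.1).

## 2 RELATED WORK

**Pure decompositions.** Hierarchical orthogonality is due to Stone [13] and Hooker [7]. Lengerich et al. [10] purify fitted models and show that the result depends on the chosen distribution. Pure coding [14] and the bases of Ferrere et al. [3, 4] express a pure function as a function with zero margins divided by the density. We use this representation too. The stability results in this literature bound $\mathcal L^2$ norms, which does not determine the sign of a block. For independent features, sign preservation follows from Hoeffding's covariance identity (see [9]). We know of no earlier sign threshold under dependence.

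**Quadrant summaries.** The FAST procedure of GA$^2$M [11] also uses four quadrant averages, taken over the residuals of an additive fit. Lehmann [9] proved that positive likelihood-ratio dependence implies positive quadrant dependence, which compares a table with the independent one. Anderson and Smith [1], from whom we take the word synergy, study when more synergy gives a more concordant optimal matching. Their conditions restrict the shape of the synergy. Ours restrict only the strength of dependence.

**Techniques.** The electrical interpretation of two-way least squares is standard [2, 8]. Rohn [12] showed that if the inverses of all matrices in a box share a sign pattern, their entries are extremal at explicit corners. We combine this idea with a continuity argument that establishes the sign pattern. Our problem is analogous to the positivity of Green functions of higher-order operators [5]. The series in our Gaussian example is of the type studied by Hardy [6].

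## 3 APPROACH

Proofs not given here are in Appendix A.

### 3.1 Modeling

Fix $k\ge2$ numerical or ordinal features with joint law $w$ on a product $\Omega=\prod_i\Omega_i$ of Borel subsets of $\mathbb R$.

**Definition 1.** *(Pure part)* A function is *lower-order* if it is a sum of functions that each omit a variable. For $F\in\mathcal L^2(w)$, the *pure part* $\Pi_wF$ is the projection of $F$ onto the orthogonal complement of all $\mathcal L^2(w)$ functions that omit a variable.

**Definition 2.** *(Synergy)* $F:\Omega\to\mathbb R$ is *synergistic* if, whenever $x\le y$ coordinatewise,
$$\Delta_x^yF:=\sum_{v\subseteq\{1,\dots,k\}}(-1)^{|v|}F(x_v,y_{-v})\ge0 .$$

For smooth $F$ on a box this says $\partial_1\cdots\partial_kF\ge0$. For $k=2$ it is supermodularity. Lower-order terms do not affect it. Hence a pureGAM of order $k$, on any number of features, is synergistic in a set $u$ of $k$ features exactly when its component $f_u$ is. Our results apply to $f_u$, with $w$ the law of $X_u$.

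**Definition 3.** *(Binarization)* A *cut* $s\in\mathbb R^k$ divides $\Omega$ into $2^k$ blocks, according to which coordinates are low ($x_i\le s_i$). The *heatmap* lists the $w$-averages of $\Pi_wF$ on these blocks. Put
$$Q_s=\{x:x_i>s_i\text{ for all }i\},\qquad \psi_w(s)=\int_{Q_s}\Pi_wF\,dw .$$
A *reversal* is a synergistic $F\in\mathcal L^2(w)$ together with a cut at which $\psi_w(s)<0$. We call $w$ *sign-faithful* if it has no reversal.

**Lemma 3.1.** *On a block $B$ with $\ell$ low coordinates and $w(B)>0$, the heatmap equals $(-1)^\ell\psi_w(s)/w(B)$.*

*Proof.* The indicator of the union of two adjacent blocks omits a variable. The integrals of $\Pi_wF$ over the two blocks therefore cancel. □

### 3.2 Interactions of Any Order

**Definition 4.** *(Thresholds)* Let $t_k$ be the largest real zero of $\operatorname{sech}^{(k)}$. Put
$$\kappa_k=\coth t_k,\qquad \varepsilon_k=e^{-2t_k}=\frac{\kappa_k-1}{\kappa_k+1},\qquad S_d(\tau)=\sum_{n\ge0}(2n+1)^d(-\tau)^n\quad(|\tau|<1).$$

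**Lemma 3.2.** *We have $0<\varepsilon_k<1$. For $0\le d\le k$, $S_d$ is positive on $[0,\varepsilon_k)$, and $S_k$ changes sign at $\varepsilon_k$. Moreover $\kappa_2=\sqrt2$, $\kappa_3=\sqrt{6/5}$, and $3^k(\kappa_k-1)\to2$.*

Suppose that, for some product probability measure $\pi$ on $\Omega$,
$$0<a\le \frac{dw}{d\pi}\le b .\tag{1}$$
We call $b/a$ the *density ratio*, and write
$$\varepsilon=\frac{b-a}{b+a},\qquad c=\frac{2ab}{a+b}.$$
Let $\psi_\pi$ be the quantity of Definition 3 for the same $F$, with $\pi$ in place of $w$.

**Theorem 3.1.** *If $b/a\le\kappa_k$, then for every synergistic $F\in\mathcal L^2(w)$ and every cut $s$,*
$$0\le c\,S_k(\varepsilon)\,\psi_\pi(s)\le\psi_w(s)\le c\,S_k(-\varepsilon)\,\psi_\pi(s).\tag{2}$$
*In particular, $w$ is sign-faithful.*

**Theorem 3.2.** *For no $\varepsilon\in(0,\varepsilon_k]$ can either factor $S_k(\pm\varepsilon)$ in (2) be improved. For every $\kappa>\kappa_k$ there are features with three values each, and with density ratio less than $\kappa$, for which $F=x_1\cdots x_k$ has a reversal.*

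**Remark 1.** The constants do not depend on $\pi$ or on the number of levels of the features. For $k=2$, (2) reads
$$\frac{a(2a^2-b^2)}{b^2}\,\psi_\pi\le\psi_w\le\frac{b(2b^2-a^2)}{a^2}\,\psi_\pi .$$

**Remark 2.** Near the threshold, our reversals occur at extreme cuts. For every $\kappa>2^k/(2^k-2)$, they also occur at cuts that divide each feature arbitrarily nearly in half (Appendix A.4).

### 3.3 Pairwise Interactions

Let $k=2$, and let $w$ have a positive density $g$ with respect to a product probability measure. Its *odds ratios* are
$$\frac{g(x,y)\,g(x',y')}{g(x,y')\,g(x',y)},\qquad x,x'\in\Omega_1,\quad y,y'\in\Omega_2 .$$

**Theorem 3.3.** *If all odds ratios are at most 2, then $w$ is sign-faithful. This is false with any larger constant.*

Under (1) the odds ratios are at most $(b/a)^2$. Theorem 3.3 therefore extends the sign conclusion of Theorem 3.1 for pairs.

### 3.4 Gaussian Features

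The synthetic experiments of [14] use Gaussian features, and $2^{x+y}$ is one of their interaction terms. This function is increasing and strictly synergistic.

**Theorem 3.4.** *Let $w$ be the standard bivariate normal law with correlation $\rho\in(0,1)$, and let $F=e^{\lambda(x+y)}$ with $\lambda>0$. Then $\psi_w(s,s)$ changes sign infinitely often as $s\to-\infty$. A nondegenerate bivariate normal law is sign-faithful if and only if its correlation is zero.*

### 3.5 Analysis and Discussion

*3.5.1 Contingency Tables.* For two-way tables, $\log(w'/w)$ is synergistic exactly when every local odds ratio of $w'$ is at least that of $w$. One expects $w'$ then to be the more concordant table. Our thresholds give the sharp range in which this is guaranteed.

**Corollary 3.1.** *Let $w,w'$ be positive probability tables on a finite $k$-dimensional grid, with the same $(k-1)$-way margins. Suppose $\log(w'/w)$ is synergistic. Then $w'(Q_s)\ge w(Q_s)$ for all $s$ in each of these cases:*

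*(i) both tables satisfy (1) with the same $\pi,a,b$, and $b/a\le\kappa_k$;*

*(ii) $k=2$ and all odds ratios of both tables are at most 2.*

*Neither constant can be increased.*

*3.5.2 Scope.* The results concern exactly pure components of the highest order. In the usual pairwise model this covers every interaction. The thresholds are worst-case statements, so a particular distribution beyond them may still be sign-faithful.

## 4 EVALUATION

A reversal can be checked by hand. Let $x,y\in\{0,3,4\}$, let $w$ be uniform on the seven pairs other than $(0,4)$ and $(4,0)$, and let $F=xy$.

**Table 2: The pure part of $xy$.**

| | $y=0$ | $y=3$ | $y=4$ |
|---|---|---|---|
| $x=0$ | $7/3$ | $-7/3$ | no data |
| $x=3$ | $-7/3$ | $2$ | $1/3$ |
| $x=4$ | no data | $1/3$ | $-1/3$ |

Every row and column of Table 2 sums to zero. Its entries are $xy-\alpha(x)-\alpha(y)$, where $\alpha(0)=-7/6$, $\alpha(3)=7/2$ and $\alpha(4)=49/6$. It is therefore $\Pi_wF$.

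Cut both features between 3 and 4. The heatmap is $-1/12$ on the low-low block, $+1/3$ on both mixed blocks, and $-1/3$ on the high-high block.

## 5 SURVEY COMPLETION TIME REVISITED

The heatmap in [14, Figure 7] is $-1.7$ on the low-low block, $2$ and $3.1$ on the mixed blocks, and $-3.7$ on the high-high block. The averaging rule is not stated there.

Suppose the blocks are data averages of a pure component. By Lemma 3.1, any one sign forces the other three. That $3.7$ exceeds $1.7$ says only that the high-high block holds fewer records than the low-low block. Section 4 obtains the same signs and the same inequality from $xy$, a model with no saturation at all.

This does not show that the patience explanation is false, and the data are not public. It shows what the inference needs. If the odds ratios are at most 2, a negative high-high block proves that the fitted model has a negative mixed difference somewhere. Without control of the dependence, it does not.

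One can instead average with product weights. The alternating sum of the four block means is then an average of mixed differences, so its sign is reliable. The cost is that the model may be evaluated where there are few data.

## CONCLUSION

Purifying and then binarizing an interaction can reverse its sign. We have found the exact amount of dependence that rules this out: an odds ratio of 2 for pairs, and a density ratio of $\coth t_k$ at order $k$. The safe range shrinks exponentially with the order, and it contains no correlated Gaussian pair.

## A PROOFS OF THEOREMS AND LEMMAS

### A.1 Proof of Lemma 3.2

We have $\operatorname{sech}^{(d)}t=q_d(\tanh t)\operatorname{sech}t$, where $q_0=1$ and $q_{d+1}=(1-u^2)q_d'-uq_d$. The polynomial $q_d$ has degree $d$, and every derivative of $\operatorname{sech}$ tends to zero at $\pm\infty$.

By Rolle's theorem and induction, $\operatorname{sech}^{(d)}$ has $d$ distinct real zeros, one of them to the right of all zeros of the preceding derivative. By the degree count there are no others, and all are simple. Thus $0=t_1<t_2<\cdots$.

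For $t>0$, differentiating $\operatorname{sech}t=2\sum_{n\ge0}(-1)^ne^{-(2n+1)t}$ gives
$$(-1)^d\operatorname{sech}^{(d)}t=2e^{-t}S_d(e^{-2t}).$$
Since $S_d(0)=1$, the sign claims follow. The values of $\kappa_2$ and $\kappa_3$ come from $q_2=2u^2-1$ and $q_3=5u-6u^3$.

Finally, $(2n+1)3^{-n}\le(5/9)^{n-1}$ for $n\ge1$. Hence $S_k(3^{-k}y)\to1-y$ uniformly on $[0,2]$. This gives $3^k\varepsilon_k\to1$, and so $3^k(\kappa_k-1)\to2$. □

### A.2 Reduction to Cells of a Grid

Assume (1). Put $g=dw/d\pi$ and $\phi=c/g-1$, so that $|\phi|\le\varepsilon<1$. Let $E_i$ integrate out $x_i$ against $\pi_i$. Put $P_i=I-E_i$ and $P=\prod_iP_i=\Pi_\pi$. Treating $\phi$ as a multiplication operator on $\mathcal L^2(\pi)$, define
$$G_\phi=\sum_{n\ge0}(-P\phi)^nP.\tag{3}$$
This is the inverse of $P(1+\phi)P$ on the range of $P$, extended by zero on its kernel.

**Lemma A.1.** $g\,\Pi_wF=c\,G_\phi F$. *Consequently* $\psi_w(s)=c\int_{Q_s}G_\phi F\,d\pi$.

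*Proof.* Put $h=G_\phi F$ and $f=(1+\phi)h$. Then $gf=ch$ lies in the range of $P$, so $f$ is $w$-orthogonal to every function that omits a variable. Also $Pf=PF$. Hence $F-f=(I-P)(F-f)$, which is a sum of $\mathcal L^2$ functions that each omit a variable. Thus $f=\Pi_wF$. □

**Lemma A.2.** *Fix $a,b$ and real numbers $\mu,\nu$. Suppose that, for all large $N$, the inequality $\mu\psi_w+\nu\psi_\pi\ge0$ holds for the uniform $\pi$ on $\{1,\dots,N\}^k$, every $w$ satisfying (1), and every synergistic $F$. Then it holds for every product measure $\pi$, every $w$ satisfying (1), and every synergistic $F\in\mathcal L^2(w)$. For $k=2$, the same is true if both statements are restricted to odds ratios at most 2.*

*Proof.* Compose each coordinate with the quantile function of $\pi_i$. This composition is an isometry that intertwines the operators $E_i$ and respects products. It preserves synergy and the bounds on $g$ and on its odds ratios. Up to null sets, it pulls $Q_s$ back to a set of the same form. By Lemma A.1, we may therefore assume that $\pi$ is Lebesgue measure on $(0,1)^k$.

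Let $g_N$ and $F_N$ be the averages of $g$ and $F$ over the cubes of side $1/N$, where $N$ is a power of 2. Integrating the defining inequalities shows that $a\le g_N\le b$ and that $F_N$ is synergistic on the grid. The inequality $g(x,y)g(x',y')\le2g(x,y')g(x',y)$ also passes to $g_N$, by integration in all four variables.

By martingale convergence, $F_N\to F$ in $\mathcal L^2$ and $\phi_N=c/g_N-1\to\phi$ almost everywhere. So multiplication by $\phi_N$ converges strongly. The $n$-th term of (3) has norm at most $\varepsilon^n$, and hence $G_{\phi_N}F_N\to G_\phi F$ in $\mathcal L^2$. The inequality follows at dyadic cuts, and then at all cuts by continuity. □

For a positive table $w$ on $\{1,\dots,N\}^k$, define
$$K_w(x,y)=(-1)^k\,w(x)\,(\Pi_w\mathbf 1_y)(x).$$
Call two cells *opposite* if they differ in every coordinate.

**Lemma A.3.** *For a synergistic $F$ on the grid and a cut $s$, $\psi_w(s)$ is a linear combination of the values $K_w(x,y)$ at opposite cells. The coefficients are nonnegative and do not depend on $w$.*

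*Proof.* By telescoping, $F$ equals a lower-order function plus
$$\sum_{t\in\{1,\dots,N-1\}^k}\big(\Delta_t^{t+(1,\dots,1)}F\big)\,\mathbf 1_{Q_t}.$$
So it suffices to take $F=\mathbf 1_{Q_t}$. Then $\psi_w(s)=\langle\Pi_w\mathbf 1_{Q_t},\Pi_w\mathbf 1_{Q_s}\rangle_w$.

Complementing one side of a product set negates the pure part of its indicator. In each coordinate the sets $\{x_i>s_i\}$ and $\{x_i>t_i\}$ are nested. Complement the larger one, or either one if they are equal. After these $k$ sign changes, $Q_s$ and $Q_t$ have become product sets $A$ and $B$ whose sides are disjoint in every coordinate. Therefore $\psi_w(s)=\sum_{x\in A,\,y\in B}K_w(x,y)$. □

### A.3 Proof of Theorem 3.1

We first solve one family of distributions exactly, and then show that it is extremal.

For cells $x,y$ of a finite grid, define $\sigma_{xy}(z)=\prod_i\sigma_i(z_i)$ as follows. If $x_i=y_i$, then $\sigma_i\equiv1$. Otherwise $\sigma_i$ is $1$ on $\{x_i,y_i\}$ and $-1$ elsewhere. Let $d(x,y)$ be the number of coordinates in which $x$ and $y$ differ. For $0<m<1$, put
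$$\gamma_n(m)=\frac{1-m(2m-1)^n}{1-m},\qquad T_d(\tau,m)=\sum_{n\ge0}\gamma_n(m)^d(-\tau)^n .$$
The number $\gamma_n(m)$ is a difference quotient at 1 of the function $m(2m-1)^n$. Hence $|\gamma_n(m)|\le2n+1$, and $\gamma_n(m)\to2n+1$ as $m\to1$. Consequently
$$T_d(\tau,m)\to S_d(\tau)\quad\text{as }m\to1,\ \text{uniformly on compact subsets of }|\tau|<1.\tag{4}$$

**Lemma A.4.** *Let $\pi$ be a positive product table. Suppose $\pi_i(\{x_i,y_i\})=1-m$ whenever $x_i\ne y_i$. Then for $|\tau|<1$,*
$$(G_{\tau\sigma_{xy}}\mathbf 1_y)(x)=T_{d(x,y)}(\tau,m)\,(P\mathbf 1_y)(x).$$

*Proof.* The operator $(P\sigma_{xy})^nP$ is the tensor product of the operators $(P_i\sigma_i)^nP_i$. If $x_i=y_i$, this factor is $P_i$.

Otherwise put $J=\{x_i,y_i\}$ and $r=\pi_i(y_i)/(1-m)$, and write
$$P_i\mathbf 1_{y_i}=u+rv,\qquad u=\mathbf 1_{y_i}-r\mathbf 1_J,\qquad v=\mathbf 1_J-(1-m).$$
The function $u$ has mean zero and is supported on $J$, so $P_i\sigma_iu=u$. Also $\sigma_iv=(2m-1)\mathbf 1_J+(1-m)$, so $P_i\sigma_iv=(2m-1)v$. Hence
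$$\big((P_i\sigma_i)^nP_i\mathbf 1_{y_i}\big)(x_i)=-r+rm(2m-1)^n=\gamma_n(m)\,(P_i\mathbf 1_{y_i})(x_i).$$
Multiply over $i$ and sum the series (3). □

Now let $\pi$ be uniform on $\{1,\dots,N\}^k$, with $N\ge3$. The matrix of $P$ has the nonzero entries
$$P_{xy}=(-1/N)^{d(x,y)}(1-1/N)^{k-d(x,y)}.$$
For any $\phi$ with $\|\phi\|_\infty<1$, define $G_\phi$ by (3) and put $R_{xy}(\phi)=(G_\phi)_{xy}/P_{xy}$. Write $m_N=1-2/N$.

**Lemma A.5.** *Let $\varepsilon<\varepsilon_k$. For all large $N$, all $\|\phi\|_\infty\le\varepsilon$, and all cells $x,y$,*
$$0<T_{d(x,y)}(\varepsilon,m_N)\le R_{xy}(\phi)\le T_{d(x,y)}(-\varepsilon,m_N).$$

*Proof.* By Lemma 3.2 and (4), for all large $N$,
$$T_d(\tau,m_N)>0\qquad(0\le\tau\le\varepsilon,\ 0\le d\le k).\tag{5}$$
Differentiating the inverse gives $\partial(G_\phi)_{xy}/\partial\phi(z)=-(G_\phi)_{xz}(G_\phi)_{zy}$. That is,
$$\frac{\partial R_{xy}}{\partial\phi(z)}=-R_{xz}R_{zy}\,\frac{P_{xz}P_{zy}}{P_{xy}}.\tag{6}$$
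The last fraction has sign $(-1)^{d(x,z)+d(z,y)-d(x,y)}$. A coordinate contributes an odd amount to this exponent exactly when $x_i,y_i,z_i$ are distinct. The sign is therefore $\sigma_{xy}(z)$.

Let $M(\tau)$ be the minimum of $R_{xy}(\phi)$ over all $x,y$ and all $\|\phi\|_\infty\le\tau$. This function is continuous, and $M(0)=1$.

Suppose $M(\tau)\ge0$. By (6), throughout the box $\|\phi\|_\infty\le\tau$, the function $R_{xy}$ is nonincreasing in each variable $\sigma_{xy}(z)\phi(z)$. Its minimum is thus attained at $\phi=\tau\sigma_{xy}$ and its maximum at $\phi=-\tau\sigma_{xy}$. By Lemma A.4,
$$T_{d(x,y)}(\tau,m_N)\le R_{xy}(\phi)\le T_{d(x,y)}(-\tau,m_N)\qquad(\|\phi\|_\infty\le\tau).\tag{7}$$
For $\tau\le\varepsilon$, (5) and (7) show that $M(\tau)\ge0$ implies $M(\tau)>0$. So $M$ has no zero on $[0,\varepsilon]$. It follows that $M(\varepsilon)>0$, and (7) holds at $\tau=\varepsilon$. □

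*Proof of the theorem.* For opposite cells, Lemma A.1 gives
$$K_\pi(x,y)=N^{-2k},\qquad K_w(x,y)=c\,R_{xy}(\phi)\,K_\pi(x,y).$$
Let $\varepsilon<\varepsilon_k$ and $\delta>0$. By Lemmas A.3 and A.5 and by (4), on all large grids we have $\psi_\pi\ge0$ and
$$c\,(S_k(\varepsilon)-\delta)\,\psi_\pi\le\psi_w\le c\,(S_k(-\varepsilon)+\delta)\,\psi_\pi .$$
Lemma A.2 transfers these inequalities to every $\pi$. Letting $\delta\to0$ proves (2).

If $\varepsilon=\varepsilon_k$, apply (2) to the density $(1-\delta)g+\delta$, whose density ratio is smaller. Then let $\delta\to0$, using Lemma A.1. □

### A.4 Proof of Theorem 3.2 and Remark 2

Let each $\pi_i$ give masses $(\delta,m,\delta)$ to $\{0,1,2\}$, where $m=1-2\delta$. Put $y=(0,\dots,0)$ and $x=(2,\dots,2)$. For $\tau=\pm\varepsilon$, let
$$w=\frac{c\,\pi}{1+\tau\sigma_{xy}},$$
where $c$ is the normalizing constant. Then (1) holds with $a=c/(1+\varepsilon)$ and $b=c/(1-\varepsilon)$. These bounds give back the same $c$ and $\varepsilon$, and $\phi=\tau\sigma_{xy}$.

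Take $F=\prod_i\mathbf 1\{z_i\ge1\}$ and the cut with $Q_s=\{x\}$. Since $PF=(-1)^kP\mathbf 1_y$, Lemmas A.1 and A.4 give
$$\psi_\pi(s)=\pi(x)\pi(y)>0,\qquad\psi_w(s)=c\,T_k(\tau,m)\,\psi_\pi(s).\tag{8}$$
Letting $\delta\to0$ and using (4) shows that both factors in (2) are optimal.

Given $\kappa>\kappa_k$, choose $\varepsilon$ slightly above $\varepsilon_k$, so that $S_k(\varepsilon)<0$ and $(1+\varepsilon)/(1-\varepsilon)<\kappa$. For $\tau=\varepsilon$ and small $\delta$, (8) is a reversal. Now rename the three levels $0,1,1+\eta$. As $\eta\downarrow0$, the product of the coordinates tends to $F$ in every cell. So this product also has a reversal for small $\eta$.

For Remark 2, use the masses $(\delta,\frac12-\delta,\frac12)$. Formula (8) still holds, with $m=\frac12-\delta$. As $\delta\to0$,
$$T_k(\varepsilon,m)\to1-\frac{2^k\varepsilon}{1+\varepsilon}.$$
This limit is negative exactly when $b/a>2^k/(2^k-2)$. The limit of $w$ is supported on $\{1,2\}^k$ and is invariant under exchanging the two levels in any two coordinates. Each feature is therefore split evenly in the limit. □

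### A.5 Proof of Theorem 3.3

Sharpness follows from Theorem 3.2, since the odds ratios are at most $(b/a)^2$ and $\kappa_2^2=2$.

For the positive statement, fix $(x_0,y_0)$. The ratio $g(x,y)g(x_0,y_0)/(g(x,y_0)g(x_0,y))$ lies in $[\frac12,2]$. Absorb $g(\cdot,y_0)$ and $g(x_0,\cdot)$ into the product measure and normalize. The odds ratios are unchanged, and (1) now holds for some $a,b$.

By Lemmas A.2 and A.3, it suffices to show that $K_w>0$ at opposite cells of any positive $N\times N$ table with odds ratios at most 2. This hypothesis is invariant under permutations of rows and of columns. So we need only show
$$(\Pi_w\mathbf 1_{(1,1)})(i,j)>0\qquad(i,j\ge2).\tag{9}$$

**Normal equations.** Write the additive projection of $\mathbf 1_{(1,1)}$ as $\alpha_i-\beta_j$, with $\beta_1=0$, and put $V=\alpha_1$. The left side of (9) is $\beta_j-\alpha_i$. The normal equations for rows $i\ge2$ and columns $j\ge2$ are
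$$\sum_{j\ge2}w_{ij}(\beta_j-\alpha_i)=w_{i1}\alpha_i,\qquad\sum_{i\ge2}w_{ij}(\beta_j-\alpha_i)=w_{1j}(V-\beta_j).\tag{10}$$
The projection is nonzero and has squared norm $w_{11}V$, so $V>0$.

By (10), each $\alpha_i$ with $i\ge2$ is an average of all the $\beta_j$, with positive weights. Likewise each $\beta_j$ with $j\ge2$ is an average of all the $\alpha_i$. If one of these averages equalled the maximum or minimum of all $2N$ numbers, then all the numbers would be equal, contradicting $V>0$. Hence $0<\alpha_i,\beta_j<V$ for $i,j\ge2$.

**The gap is never zero.** Put $\Gamma(w)=\min_{j\ge2}\beta_j-\max_{i\ge2}\alpha_i$, and suppose $\Gamma(w)=0$. Then there are $p,q\ge2$ and $M\in(0,V)$ with
$$\alpha_i\le\alpha_p=M=\beta_q\le\beta_j\qquad(i,j\ge2).$$
The odds-ratio bound gives $w_{ij}\ge w_{i1}w_{pj}/(2w_{p1})$. Using (10) for row $p$, we get for each $i\ge2$
$$\sum_{j\ge2}w_{ij}(\beta_j-M)\ge\frac{w_{i1}}{2w_{p1}}\sum_{j\ge2}w_{pj}(\beta_j-M)=\frac{w_{i1}M}{2}\ge\frac{w_{i1}\alpha_i}{2}.\tag{11}$$
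For $i=p$ the first inequality is strict, because $M>0$. In the same way, $w_{ij}\ge w_{1j}w_{iq}/(2w_{1q})$ and (10) for column $q$ give, for each $j\ge2$,
$$\sum_{i\ge2}w_{ij}(M-\alpha_i)\ge\frac{w_{1j}(V-M)}{2}\ge\frac{w_{1j}(V-\beta_j)}{2}.\tag{12}$$
Summing (10) shows that
$$H:=\sum_{i,j\ge2}w_{ij}(\beta_j-\alpha_i)=\sum_{i\ge2}w_{i1}\alpha_i=\sum_{j\ge2}w_{1j}(V-\beta_j).$$
Adding (11) over $i$ and (12) over $j$ now gives $H>H/2+H/2$, a contradiction.

**The gap is positive.** For $0\le\tau\le1$, the table proportional to $(w_{ij}^\tau)$ has odds ratios at most 2. Along this path $\Gamma$ is continuous and never zero. At $\tau=0$ the table is uniform and $\Gamma=N^{-2}$. Therefore $\Gamma(w)>0$, which is (9). □

### A.6 Proof of Theorem 3.4

**The pure part.** Rescale $F$ to have mean one. Put $e_t(x)=e^{tx-t^2/2}$, and $b_n=\lambda(1+\rho)\rho^n$ for $n\in\mathbb Z$. Gaussian integration gives
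$$\mathbb E[F\mid X]=e_{b_0}(X),\qquad\mathbb E[e_t(Y)\mid X]=e_{\rho t}(X).$$
Define
$$A(x)=\tfrac12+\sum_{n\ge0}(-1)^n\big(e_{b_n}(x)-1\big).$$
The series converges locally uniformly. It also converges in $\mathcal L^2$, because $\|e_t-1\|^2=e^{t^2}-1$. Telescoping gives $A(X)+\mathbb E[A(Y)\mid X]=e_{b_0}(X)$, and symmetrically in $Y$. Hence
$$\Pi_wF=F-A(x)-A(y).$$

**The low-low block.** Let $s\to-\infty$, and condition on $X\le s$ and $Y\le s$. The pair $(s-X,s-Y)$ then has density on the positive quadrant proportional to
$$\exp\Big(-\frac{|s|(u+v)}{1+\rho}-\frac{u^2-2\rho uv+v^2}{2(1-\rho^2)}\Big).$$
Rescaling by $|s|$ and applying dominated convergence shows that both coordinates have mean $O(1/|s|)$. On $(-\infty,0]$ we have $|A'|\le\sum_{n\ge0}b_n<\infty$. Also $F\to0$ uniformly on the block. Thus
$$\mathbb E[\Pi_wF\mid X\le s,\,Y\le s]=-2A(s)+o(1).\tag{13}$$

**Oscillation.** For $r>0$, put $B(r)=\frac12+\sum_{n\ge0}(-1)^n(e^{-b_nr}-1)$. Then
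$$|A(-r)-B(r)|\le\tfrac12\sum_{n\ge0}b_n^2e^{-b_nr}\to0\qquad(r\to\infty).$$
Shifting the index gives $B(r/\rho)=e^{-b_{-1}r}-B(r)$. Iterating this identity, we obtain
$$\lim_{j\to\infty}(-1)^jA(-r\rho^{-j})=L(r):=B(r)+\sum_{n\ge1}(-1)^ne^{-b_{-n}r}.$$
The derivative
$$L'(r)=-\sum_{n\in\mathbb Z}(-1)^nb_ne^{-b_nr}$$
is an absolutely convergent Laplace transform of nonzero masses at the distinct points $b_n$. By uniqueness of Laplace transforms it is not identically zero. So we can fix $r$ with $L(r)\ne0$.

Along $s_j=-r\rho^{-j}$, the block mean (13) eventually alternates in sign. By Lemma 3.1, so does $\psi_w(s_j,s_j)$.

For $\rho<0$, apply this result to $(X,-Y)$. The function $-e^{\lambda(x-y)}$ is synergistic in $(x,y)$. By Lemma 3.1, its value of $\psi$ at $(s,-s)$ equals the value just studied, so it has a reversal. For $\rho=0$, Theorem 3.1 applies. Increasing affine changes of each coordinate do not affect sign-faithfulness, which covers all nondegenerate normal laws. □

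### A.7 Proof of Corollary 3.1

Put $F=\log(w'/w)$.

(i) Let $\Lambda=\int_0^1w^{1-\tau}(w')^\tau\,d\tau$, cell by cell. Then $a\pi\le\Lambda\le b\pi$ and $F\Lambda=w'-w$. The right side has zero $(k-1)$-way margins, so $F$ is pure under the normalization of $\Lambda$. Theorem 3.1 gives
$$w'(Q_s)-w(Q_s)=\sum_{Q_s}F\Lambda\ge0 .$$

(ii) For $0\le\tau\le1$, let $h_\tau$ minimize $\sum w\,(e^{\tau F-h}+h)$ over additive functions $h$. This objective is coercive and has a positive definite Hessian. So $h_\tau$ is unique and, by the implicit function theorem, smooth in $\tau$.

The first-order conditions say that $w_\tau=we^{\tau F-h_\tau}$ has the margins of $w$. In particular $w_0=w$ and $w_1=w'$. The derivative $\dot w_\tau=w_\tau(F-\dot h_\tau)$ has zero margins, so $F-\dot h_\tau=\Pi_{w_\tau}F$.

Each odds ratio of $w_\tau$ is a weighted geometric mean of those of $w$ and $w'$, and is therefore at most 2. By Theorem 3.3,
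$$\frac{d}{d\tau}w_\tau(Q_s)=\psi_{w_\tau}(s)\ge0 .$$

For sharpness, fix $\kappa>\kappa_k$. Take $w$ and $s$ from Theorem 3.2, let $f=\Pi_w(x_1\cdots x_k)$, and put $w'=w(1+\tau f)$. The two tables have the same margins. All nondegenerate mixed differences of $f$ are positive, so $\log(w'/w)=\tau f+O(\tau^2)$ is synergistic for small $\tau>0$.

For small $\tau$, both tables also satisfy (1) with common bounds of ratio less than $\kappa$. When $k=2$, their odds ratios are thus less than $\kappa^2$. Yet $w'(Q_s)-w(Q_s)=\tau\psi_w(s)<0$. □
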